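# Principal factor analysis under finite contamination: a dimension-free influence expansion

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust principal factor analysis (PFA) fits a factor model to a robust scatter matrix by least squares. Its influence function describes infinitesimal contamination of one fixed model. We prove a version for perturbations of finite size. Suppose that the leverages of the loading matrix are at most $(1-\gamma)/2$ and that the positive eigenvalues of the common part are at least $\lambda$. For every error of spectral norm $\eta\le\gamma^2\lambda/1000$, the PFA criterion has a unique global minimizer. Its specific variances are within $3\eta/\gamma$ of the true ones, and its first-order approximation is accurate to $O(\eta^2/(\gamma^3\lambda))$. No constant depends on the dimension, the number of factors or the condition number. For $\gamma\le1/2$, examples show that the first-order constant $1/\gamma$, the order of the remainder and the order of the radius are optimal among dimension-free bounds. Finally, we consider centered Gaussian models with $\gamma\le1/4$, at least three times as many variables as factors, and specific variances at most $\psi$. For small contamination $\varepsilon$, the minimax bias of the specific variances has order $\varepsilon\psi/\sqrt\gamma$, and PFA with a minimum distance scatter functional attains this order.

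## 1. Introduction

Factor analysis writes the scatter matrix of $p$ variables as a matrix of rank $k<p$ plus a diagonal matrix. Pison, Rousseeuw, Filzmoser and Croux [9] made the method resistant to outliers by applying principal factor analysis (PFA) to the minimum covariance determinant (MCD) scatter matrix. Their main theoretical result is the influence function of PFA, which is bounded when that of the scatter functional is bounded. Tanaka and Odaka [13] had treated the classical covariance matrix.

The derivation in [9] differentiates the first-order equations of a nonconvex criterion. It presupposes that the global minimizer is unique and differentiable, that the eigenvalues of the common part are distinct, and that a certain linear system is invertible. Such questions can be settled at a fixed regular model by the classical theory [1,11,12]. That theory gives an unspecified neighborhood of the model. It does not say how much contamination PFA tolerates, or what happens as $p$ and $k$ grow.

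Quantitative results have since been obtained for related procedures. They involve the largest leverage $h$ of the loading matrix, also called its coherence. Saunderson et al. [10] showed that minimum trace factor analysis recovers an unperturbed model if $h<1/2$. Zhang, Cai and Wu [14] stated the off-diagonal least squares problem and, since it is nonconvex, analyzed an iteration instead. Their subspace bound requires $h$ times the condition number to be small. Zhou and Chen [16] removed the condition number, under assumptions that become stronger with $k$. Li and Shkolnik [7] removed both dependences for a convex relaxation, provided $h<1/9$. Zhong and Ling [15] recently gave first-order expansions for global minimizers of several other low-rank criteria, with remainders that depend on the rank and the conditioning.

We treat the global PFA minimizer of [9] itself, in the whole range $h<1/2$. Section 2 fixes the notation. Section 3 gives the main result, an influence expansion with an explicit radius and remainder, both free of $p$, $k$ and the condition number. We know of no earlier expansion of this kind for factor analysis. It allows repeated eigenvalues and zero specific variances. Section 4 bounds the maximum bias and finds its minimax order at Gaussian models. The examples in Section 5 show that the expansion is sharp. In particular, the dimension-free stability radius of PFA has order $(1-2h)^2\lambda$ as $h\uparrow1/2$, where $\lambda$ is the smallest positive eigenvalue of the common part. The longer proofs are in the Appendix.

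## 2. The factor analysis model

We write $\|\cdot\|$ for the spectral norm, $\|\cdot\|_F$ for the Frobenius norm, $\preceq$ for the positive semidefinite order and $\circ$ for the entrywise product. The vector of diagonal entries of $X$ is $\operatorname{dg}(X)$, and $X^+$ is the Moore–Penrose inverse.

The model is
$$\Sigma=A_0+\operatorname{diag}(\Psi),\qquad A_0=\Lambda\Lambda^t,\qquad \Psi=(\psi_1,\dots,\psi_p)^t\ge0, \tag{2.1}$$
where $\Lambda\in\mathbb R^{p\times k}$ has rank $k$. Let $\Pi$ be the orthogonal projection on the range of $A_0$, and put $Q=I-\Pi$. The *leverages* of $A_0$ are the numbers $h_i=\Pi_{ii}$. Their average is $k/p$.

For $0<\gamma<1$ and $\lambda>0$, let $\mathcal A(\gamma,\lambda)$ be the set of positive semidefinite matrices of rank $k$ whose positive eigenvalues are at least $\lambda$ and whose leverages satisfy
$$h_i\le(1-\gamma)/2,\qquad i=1,\dots,p.$$
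The value $\gamma=0$ has to be excluded. Indeed, $\Lambda=(1,1,0)^t$ has largest leverage $1/2$, and all loadings $(s,1/s,0)^t$ give the same off-diagonal entries.

As in [9], a *PFA solution* for a symmetric matrix $S$ is a global minimizer of
$$\|S-A-\operatorname{diag}(P)\|_F^2\quad\text{subject to}\quad A\succeq0,\ \ \operatorname{rank}A\le k,\ \ P\ge0. \tag{2.2}$$

Its first-order approximation is defined by
$$P^\circ=\operatorname*{argmin}_{P\ge0}\|Q(S-\operatorname{diag}(P))Q\|_F,\qquad A^\circ=S-\operatorname{diag}(P^\circ)-Q(S-\operatorname{diag}(P^\circ))Q .$$
For $A_0\in\mathcal A(\gamma,\lambda)$ the matrix $Q\circ Q$ is positive definite (Lemma 1), so $P^\circ$ is unique. If all entries of $P^\circ$ are positive, then
$$P^\circ=\Psi+(Q\circ Q)^{-1}\operatorname{dg}\big(Q(S-\Sigma)Q\big). \tag{2.3}$$

## 3. The influence function of PFA

### 3.1. A uniform expansion

The error of an affine equivariant scatter estimator is naturally measured relative to $\Sigma$. It can be large in spectral norm when some factors are strong. We therefore allow both a relative and an absolute error:
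$$-(\delta A_0+\eta I)\preceq S-\Sigma\preceq\delta A_0+\eta I. \tag{3.1}$$
With $\delta=0$ this says $\|S-\Sigma\|\le\eta$. If $(1-\delta)\Sigma\preceq S\preceq(1+\delta)\Sigma$, then (3.1) holds with $\eta=\delta\max_i\psi_i$.

**Theorem 1.** *Assume (2.1) with $A_0\in\mathcal A(\gamma,\lambda)$. Let the symmetric matrix $S$ satisfy (3.1), where*
$$0\le\delta\le\frac13,\qquad 0<\theta:=\frac{\eta}{\gamma^2\lambda}\le\frac1{1000}.$$
*Then (2.2) has a unique global minimizer $(\hat A,\hat P)$. With $\omega=3\delta+120\theta$, the following hold.*

*(a) The specific variances satisfy*
$$\|P^\circ-\Psi\|_\infty\le\frac\eta\gamma,\qquad\|\hat P-\Psi\|_\infty\le\min\{3,\,1+2\omega\}\,\frac\eta\gamma .$$

*(b) The remainders satisfy*
$$\|\hat P-P^\circ\|_\infty\le2\omega\,\frac\eta\gamma,\qquad\|\hat A-A^\circ\|\le5\omega\,\frac\eta\gamma .$$

*(c) The matrix $\hat A$ has rank $k$, and the projection $\hat\Pi$ on its range satisfies*
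$$\|\hat\Pi-\Pi\|\le2\sqrt{\frac{\delta\eta}\lambda}+\frac{9\eta}{\gamma\lambda}.$$

In particular, no fitted specific variance is zero if $\min_i\psi_i>3\eta/\gamma$. Thus Heywood cases are excluded. For $\delta=0$, part (c) is a subspace bound of the type proved in [7,14,16], now for the least squares minimizer and for every $h<1/2$.

The usual way to locate a global minimizer is to compare its criterion value with that of the true parameter. This involves $\|S-\Sigma\|_F$, which can be $\eta\sqrt p$ even when $\delta=0$. We instead construct a stationary point and show that it beats every competitor. The principle that a stationary point with a small residual is globally optimal is known under restricted isometry conditions [6,8]. Those conditions fail here, because the diagonal term can absorb a rank-one diagonal matrix. Lemma 2 replaces them.

### 3.2. The theoretical influence function

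Let $S(\cdot)$ be a scatter functional and $G$ a distribution with $S(G)=\Sigma$. Denote the resulting PFA functional by $(A(\cdot),P(\cdot))$. An influence function is a right derivative at $t=0$ along $G_t=(1-t)G+t\Delta_x$, where $\Delta_x$ is the point mass at $x$.

**Corollary 1.** *Let $A_0\in\mathcal A(\gamma,\lambda)$ and suppose that $\dot S=IF(x,S,G)$ exists. Then the influence functions of $P$ and $A$ exist. The vector $u=IF(x,P,G)$ minimizes $\|Q(\dot S-\operatorname{diag}(u))Q\|_F$ subject to $u_i\ge0$ whenever $\psi_i=0$, and*
$$\|u\|_\infty\le\|Q\dot SQ\|/\gamma,\qquad IF(x,A,G)=\dot S-\operatorname{diag}(u)-Q(\dot S-\operatorname{diag}(u))Q .$$

*Proof.* Apply Theorem 1 to $S(G_t)$ with $\delta=0$ and $\eta=O(t)$. The remainders are $O(t^2)$. For small $t$, the constraints on $P^\circ$ with $\psi_i>0$ are inactive. Hence $(P^\circ-\Psi)/t$ solves the stated problem with $\dot S+o(1)$ in place of $\dot S$. The solution is a projection on a closed convex cone, so it is continuous in the data. The bound follows from (A.8). ∎

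If all $\psi_i>0$, then $u=(Q\circ Q)^{-1}\operatorname{dg}(Q\dot SQ)$. This is the influence function computed in [9,13], and the role of $Q\circ Q$ is classical [1,11]. What Theorem 1 adds is the range in which this linearization is valid, and its accuracy there.

## 4. The maximum bias of PFA

### 4.1. General scatter functionals

Let $\Sigma$ be positive definite and let all $\psi_i\le\psi$. The relative maximum bias of the scatter functional is
$$b(\varepsilon)=\sup_H\big\|\Sigma^{-1/2}S\big((1-\varepsilon)G+\varepsilon H\big)\Sigma^{-1/2}-I\big\| .$$
Theorem 1 with $\eta=\delta\psi$ gives the following.

**Corollary 2.** *If $A_0\in\mathcal A(\gamma,\lambda)$ and $b(\varepsilon)\le\min\{1/3,\ \gamma^2\lambda/(1000\psi)\}$, then PFA is uniquely defined on the whole contamination neighborhood, and*
$$\sup_H\big\|P\big((1-\varepsilon)G+\varepsilon H\big)-\Psi\big\|_\infty\le3\psi\,b(\varepsilon)/\gamma .$$

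This applies to the MCD. Its bias $b(\varepsilon)$ depends on $p$, but the factor step adds no further dependence on the dimension.

Since Theorem 1 is deterministic, it also applies to samples. Take $n$ observations from $(1-\varepsilon)N_p(0,\Sigma)+\varepsilon H$, with $\varepsilon<1/5$, and let $0<\alpha<1/2$. By [2, Theorem 3.1] and linear equivariance, there is an absolute constant $c_0$ with the following property. If $n\ge c_0(p+\log(1/\alpha))$, then with probability at least $1-2\alpha$ the matrix depth estimator has relative error at most
$$\delta=c_0\Big(\varepsilon+\sqrt{(p+\log(1/\alpha))/n}\Big).$$
If this $\delta$ is below the threshold in Corollary 2, then on that event the PFA solution is unique and $\|\hat P-\Psi\|_\infty\le3\psi\delta/\gamma$. Here $k$ may be proportional to $p$.

PFA is often applied to a correlation matrix.

**Corollary 3.** *Let $\Sigma$ have unit diagonal, with $A_0\in\mathcal A(\gamma,\lambda)$ and all $\psi_i\le\psi$. Suppose that $(1-\delta)\Sigma\preceq S\preceq(1+\delta)\Sigma$, where $0<\delta\le\min\{\gamma/4,\ \gamma^2\lambda/(7000\psi)\}$. Then the correlation matrix of $S$ has a unique PFA solution, and $\|\hat P-\Psi\|_\infty\le10\psi\delta/\gamma$.*

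*Proof.* The correlation matrix is $VSV$, where $V$ is diagonal and $(1+\delta)^{-1}I\preceq V^2\preceq(1-\delta)^{-1}I$. The leverages of $VA_0V$ are the diagonal entries of $V\Lambda(\Lambda^tV^2\Lambda)^{-1}\Lambda^tV$. They are at most $h_i(1+\delta)/(1-\delta)\le(1-\gamma/2)/2$, so $VA_0V\in\mathcal A(\gamma/2,0.8\lambda)$. Theorem 1, applied to $V\Sigma V$ with $\eta=4\delta\psi/3$, gives $\|\hat P-V^2\Psi\|_\infty\le8\psi\delta/\gamma$. Finally, $\|V^2\Psi-\Psi\|_\infty\le4\psi\delta/3$. ∎

### 4.2. Minimax bias at Gaussian models

Let $\mathcal G$ consist of the distributions $N_p(0,\Sigma)$ that satisfy (2.1) with $A_0\in\mathcal A(\gamma,\lambda)$ and $0<\psi_i\le\psi$. Following Donoho and Liu [5], let $S^{md}(F)$ be a positive definite matrix $S$ that minimizes the total variation distance between $F$ and $N_p(0,S)$. Let $P^{md}$ denote the specific variances of PFA based on $S^{md}$. This functional does not use $\gamma$, $\lambda$, $\psi$ or $\varepsilon$.

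**Theorem 2.** *(a) If $0<\varepsilon\le\min\{1/600,\ \gamma^2\lambda/(2\cdot10^5\psi)\}$, then*
$$\sup_{G\in\mathcal G}\sup_H\big\|P^{md}\big((1-\varepsilon)G+\varepsilon H\big)-\Psi\big\|_2\le1400\,\frac{\varepsilon\psi}{\sqrt\gamma}.$$

*(b) If $\gamma\le1/4$, $p\ge3k$ and $0<\varepsilon\le\sqrt\gamma$, then every functional $P^*$ satisfies*
$$\sup_{G\in\mathcal G}\sup_H\big\|P^*\big((1-\varepsilon)G+\varepsilon H\big)-\Psi\big\|_\infty\ge\frac1{12}\,\frac{\varepsilon\psi}{\sqrt\gamma}.$$

When both sets of conditions hold, PFA therefore attains the minimax order in the maximum norm and in the Euclidean norm. The gain from $1/\gamma$ to $1/\sqrt\gamma$ arises because $S^{md}$ controls the relative error in Frobenius norm.

## 5. Examples

**Example 1.** Take the model $\Lambda=(1,1,1)^t$, $\Psi=(1,1,1)^t$ of [9], with mean zero. Here $\gamma=1/3$, $\lambda=3$ and $(Q\circ Q)^{-1}=3I-\frac12\mathbf 1\mathbf 1^t$. For the classical covariance matrix, Corollary 1 gives
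$$IF(x,P_1,G)=(x_1-x_2)(x_1-x_3)-1,$$
which is unbounded. For the MCD, $\dot S$ is bounded [3], and hence so is $IF(x,P,G)$. Now place any number of copies of this model along the diagonal, and multiply the loadings of each copy by an arbitrary number that is at least one. Theorem 1 still holds with the same $\gamma$ and $\lambda$.

The next theorem shows that the dependence on $\gamma$ in Theorem 1 is real. In its examples the variables are the nodes of a tree, and small errors accumulate from the leaves to the root.

**Theorem 3.** *Let $0<\gamma\le1/2$ and $\lambda>0$. Each statement below holds for a suitable model (2.1), with suitable $p$ and $k$, in which $A_0\in\mathcal A(\gamma,\lambda)$ and $\|A_0\|\le2\lambda$.*

*(a) Given $c<1$, there are a model and a symmetric $E_1$ with $\|E_1\|=1$ such that, for $S=\Sigma+\eta E_1$ and all small $\eta>0$,*
$$\|\hat P-\Psi\|_\infty\ge c\,\eta/\gamma .$$

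*(b) There are a model and a symmetric $E_1$ with $\|E_1\|=1$ such that, for $S=\Sigma+\eta E_1$ and all small $\eta>0$,*
$$\|\hat P-P^\circ\|_\infty\ge\frac{\eta^2}{130\,\gamma^3\lambda}.$$

*(c) Given $\psi_*>0$, there are a model with all $\psi_i\ge\psi_*$ and a positive definite $S$ with $\|S-\Sigma\|\le15\gamma^2\lambda$ such that the PFA solution is unique and $\hat P_i=0$ for some $i$.*

So an error of norm $\gamma^2\lambda/1000$ changes no specific variance by more than $0.003\gamma\lambda$. An error of norm $15\gamma^2\lambda$ can turn an arbitrarily large specific variance into a Heywood case. For small $\gamma$ this happens far below the eigenvalue gap $\lambda$.

## 6. Discussion

For models with leverages below $1/2$, the robustness of PFA reduces to that of the scatter matrix, with explicit constants. Each fitted specific variance and the fitted common part follow their first-order approximation on a neighborhood that does not shrink with $p$ or $k$.

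The leverage condition is a restriction that is not stated in [9]. Individual models with $h\ge1/2$ can be regular, and the classical local theory applies to them. The example in Section 2 shows that no theorem in terms of $h$ and $\lambda$ alone can cover them.

Our results concern the minimizer of (2.2). Unlike [7,14,16], they make no claim about an algorithm. The functional $S^{md}$ is a population benchmark, and is not meant to be evaluated at an empirical distribution. We have not tried to close the gap between the constants $1/1000$ and $15$.

## Appendix

### A.1. The linearized problem

The diagonal dominance used in the first lemma also underlies the threshold $1/2$ in [10].

**Lemma 1.** *Let $A_0\in\mathcal A(\gamma,\lambda)$. Then $Q\circ Q$ is positive definite. Let $\Phi(y)$ minimize $\frac12P^t(Q\circ Q)P-y^tP$ over $P\ge0$. Then*
$$\|\Phi(y)-\Phi(y')\|_\infty\le\max_i\frac{|y_i-y_i'|}{\gamma(1-h_i)}\le\frac2\gamma\|y-y'\|_\infty .$$

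*Proof.* Since $Q$ is a projection,
$$Q_{ii}^2-\sum_{j\ne i}Q_{ij}^2=(1-h_i)(1-2h_i)\ge\gamma(1-h_i)>0 .$$
Hence $Q\circ Q$ is positive definite. The vector $P=\Phi(y)$ satisfies
$$g:=y-(Q\circ Q)P\le0,\qquad g_iP_i=0\ \text{ for all }i. \tag{A.1}$$
Define $P'$ and $g'$ likewise from $y'$, and suppose $P\ne P'$. By symmetry we may assume that $P_i-P_i'=\|P-P'\|_\infty$ for some $i$. Then $P_i>0$, so $g_i=0\ge g_i'$. Therefore
$$y_i-y_i'\ge\big((Q\circ Q)(P-P')\big)_i\ge\gamma(1-h_i)\|P-P'\|_\infty .\qquad∎$$

Expanding the square in the definition of $P^\circ$ shows that $P^\circ=\Phi(\operatorname{dg}(QSQ))$. In the same way, $\Psi=\Phi(\operatorname{dg}(Q\Sigma Q))$.

### A.2. A global inequality

The next lemma places no restriction on the size of $D$ or $X$.

**Lemma 2.** *Let $A\in\mathcal A(\gamma,\lambda)$, let $D$ be diagonal, and let $X$ have rank at most $k$. Put*
$$W=A+D-X,\quad\tau=\lambda\sqrt{\gamma/2},\quad C=\tau(\tau^2I+D^2)^{-1/2},\quad T=D(\tau^2I+D^2)^{-1/2}.$$
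*Then*
$$\tau\|T\|_F\le2\|W\|_F/\sqrt\gamma . \tag{A.2}$$
*Moreover, every symmetric $R$ with $RA=0$ satisfies*
$$\big|\operatorname{tr}(RW)-\operatorname{tr}(RDC^2)\big|\le\frac{31\|R\|}{\gamma\lambda}\|W\|_F^2 . \tag{A.3}$$

*Proof.* In this proof $\Pi$, $Q$ and $h_i$ refer to $A$. Write $t=\|T\|_F$ and $w=\|W\|_F$. Note that $C^2+T^2=I$ and $DC=\tau T$.

Let $M=A^++Q/\tau$, so that $\|M\|\le1/\tau$. The matrix $Y=MXC$ has rank at most $k$, and
$$Y=N+F,\qquad N=\Pi C+QT,\qquad F=\tau A^+T-MWC .$$
Since $\|\Pi T\|_F^2=\sum_ih_iT_{ii}^2\le t^2/2$, the number $f=\|F\|_F$ satisfies
$$f\le\sqrt\gamma\,t/2+w/\tau . \tag{A.4}$$

Next, $N^tN=C\Pi C+TQT$, so
$$I-N^tN=CQC+T\Pi T\succeq CQC\succeq0 . \tag{A.5}$$
Thus the singular values $\sigma_1\ge\dots\ge\sigma_p$ of $N$ are at most $1$. Their squares sum to
$$\sum_i\big(h_iC_{ii}^2+(1-h_i)T_{ii}^2\big)=k+\sum_i(1-2h_i)T_{ii}^2\ge k+\gamma t^2 .$$
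Combining this with the Eckart–Young theorem gives
$$\gamma t^2+\sum_{j\le k}(1-\sigma_j^2)\le\sum_{j>k}\sigma_j^2\le\|N-Y\|_F^2=f^2 . \tag{A.6}$$
Hence $\sqrt\gamma\,t\le f$, and (A.4) yields $f\le2w/\tau$. This proves (A.2).

For (A.3), note that $R=QRQ$ and $RM=R/\tau$. Therefore
$$\operatorname{tr}(RW)-\operatorname{tr}(RDC^2)=\operatorname{tr}(RWT^2)-\operatorname{tr}(RXC^2)=\operatorname{tr}(RWT^2)-\tau\operatorname{tr}(RYC).$$
The first term on the right is at most $\|R\|wt$ in absolute value. For the second, let $\Pi_Y$ be an orthogonal projection of rank $k$ with $\Pi_YY=Y$. Then
$$|\operatorname{tr}(RYC)|=|\operatorname{tr}(R\,Q\Pi_Y\,YCQ)|\le\|R\|\,\|Q\Pi_Y\|_F\,\|YCQ\|_F .$$

We bound the last two factors. Since $1-C_{ii}\le|T_{ii}|$, we have $\|N-\Pi\|_F\le t$. The projections $\Pi$ and $\Pi_Y$ have equal rank, so
$$\|Q\Pi_Y\|_F=\|(I-\Pi_Y)\Pi\|_F=\|(I-\Pi_Y)(\Pi-Y)\|_F\le t+f\le2f/\sqrt\gamma .$$
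By (A.5) and (A.6),
$$\|NCQ\|_F^2=\operatorname{tr}(NCQCN^t)\le\sum_j\sigma_j^2(1-\sigma_j^2)\le2f^2,$$
and hence $\|YCQ\|_F\le(1+\sqrt2)f$.

The left side of (A.3) is thus at most
$$\frac{\|R\|}{\sqrt\gamma}\big(wf+2(1+\sqrt2)\tau f^2\big)\le\frac{(10+8\sqrt2)\|R\|w^2}{\tau\sqrt\gamma}=\frac{(16+10\sqrt2)\|R\|w^2}{\gamma\lambda}.$$
Since $16+10\sqrt2<31$, this proves (A.3). ∎

### A.3. Proof of Theorem 1

We use the standard identity $\|Q_1-Q_2\|=\|Q_1(I-Q_2)\|$ for orthogonal projections of equal rank.

*Step 1: absorbing the relative error.* Put $E=S-\Sigma$ and $\delta_1=\delta+\eta/\lambda\le\delta+\theta$. Then $1-\delta_1\ge0.665$, and $\kappa=1/(1-\delta_1)\le1.51$. By (3.1),
$$\pm E\preceq B:=\delta_1A_0+\eta Q .$$
Hence $\Gamma=B^{-1/2}EB^{-1/2}$ has norm at most $1$.

Write matrices in blocks with respect to the range and the kernel of $A_0$, and let $A_1$ be the nonzero block of $A_0$. Define
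$$U=A_1+E_{11}=A_1^{1/2}(I+\delta_1\Gamma_{11})A_1^{1/2}\succeq0.665\lambda I,$$
$$K=E_{21}U^{-1}=\sqrt{\eta\delta_1}\;\Gamma_{21}(I+\delta_1\Gamma_{11})^{-1}A_1^{-1/2}.$$
Then $S=\tilde A+\operatorname{diag}(\Psi)+\tilde E$, where
$$\tilde A=\begin{pmatrix}U&UK^t\\KU&KUK^t\end{pmatrix},\qquad\tilde E=\begin{pmatrix}0&0\\0&\eta\Gamma_{22}-\eta\delta_1\Gamma_{21}(I+\delta_1\Gamma_{11})^{-1}\Gamma_{12}\end{pmatrix}. \tag{A.7}$$
It follows that $\|\tilde E-QEQ\|\le\kappa\delta_1\eta$ and $\|\tilde E\|\le(1+\kappa\delta_1)\eta=\kappa\eta$.

The matrix $\tilde A$ is positive semidefinite of rank $k$. Its positive eigenvalues are those of $U^{1/2}(I+K^tK)U^{1/2}$, so they are at least $0.665\lambda$. Its range is the graph of $K$. Hence the projection $\tilde Q$ on its kernel satisfies
$$\|\tilde Q-Q\|\le\|K\|\le\kappa\sqrt{\eta\delta_1/\lambda}=\kappa\gamma\sqrt{\theta\delta_1}\le0.028\gamma .$$
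In particular, $\tilde A\in\mathcal A(0.9\gamma,0.66\lambda)$.

*Step 2: expanding the residual.* Let $\mathcal P=\{P\ge0:\|P-\Psi\|_\infty\le3\eta/\gamma\}$. For $P\in\mathcal P$ we have $S-\operatorname{diag}(P)=\tilde A+\Delta$, where
$$\Delta=\tilde E+\operatorname{diag}(\Psi-P),\qquad\|\Delta\|\le r:=4.51\eta/\gamma\le0.00451\gamma\lambda .$$
By Weyl's inequality, $k$ eigenvalues of $\tilde A+\Delta$ are at least $0.66\lambda$ and the others lie in $[-r,r]$. Split $\tilde A+\Delta=A_P+R_P$ into these two spectral parts, and let $Q_P$ project on the kernel of $A_P$. Because of the gap, these matrices are continuous in $P$.

From $I-Q_P=(\tilde A+\Delta)A_P^+$ and $\tilde Q\tilde A=0$ we get
$$\|Q_P-\tilde Q\|=\|\tilde Q\Delta A_P^+\|\le\frac r{0.66\lambda}\le6.84\,\theta\gamma .$$
Also $R_P=Q_PR_P$ and $\tilde QR_P=\tilde Q\Delta Q_P$. Thus $Z_P=R_P-Q(S-\operatorname{diag}(P))Q$ can be written as
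$$Z_P=(Q_P-\tilde Q)R_P+\tilde Q\Delta(Q_P-\tilde Q)+(\tilde Q\Delta\tilde Q-Q\Delta Q)+(\tilde E-QEQ).$$
Using $14\sqrt{\theta\delta_1}\le49\theta+\delta_1$, we obtain
$$\|Z_P\|\le\big(62\theta+14\sqrt{\theta\delta_1}+1.51\delta_1\big)\eta\le(2.51\delta+114\theta)\eta\le\min\{1,\omega\}\,\eta .$$

*Step 3: a stationary point.* We have $|(QEQ)_{ii}|\le(1-h_i)\|QEQ\|$, and $\|QEQ\|\le\eta$ by (3.1). Lemma 1 gives
$$\|P^\circ-\Psi\|_\infty\le\|QEQ\|/\gamma\le\eta/\gamma . \tag{A.8}$$
Consider the continuous map $P\mapsto\Phi(\operatorname{dg}(QSQ+Z_P))$ on $\mathcal P$. By Lemma 1, its values are within $2\min\{1,\omega\}\eta/\gamma$ of $P^\circ$ in the maximum norm. It therefore maps $\mathcal P$ into itself. By Brouwer's theorem it has a fixed point $\hat P$, which satisfies the bounds in (a) and (b).

Put $\hat A=A_{\hat P}$ and $R=R_{\hat P}$. At the fixed point, the vector $g$ in (A.1) equals $\operatorname{dg}(R)$. Hence
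$$R\hat A=0,\qquad R_{ii}\le0,\qquad R_{ii}\hat P_i=0 . \tag{A.9}$$
With $D_1=\operatorname{diag}(P^\circ-\hat P)$ we have $\hat A-A^\circ=D_1-QD_1Q-Z_{\hat P}$. Its norm is at most $5\omega\eta/\gamma$, as claimed in (b). The bound in (c) follows from
$$\|\hat\Pi-\Pi\|\le\kappa\sqrt{\eta\delta_1/\lambda}+6.84\,\theta\gamma\le1.51\Big(\sqrt{\frac{\delta\eta}\lambda}+\frac\eta\lambda\Big)+\frac{6.84\,\eta}{\gamma\lambda}.$$
The middle expression is also at most $0.035\gamma$, so $\hat A\in\mathcal A(0.9\gamma,0.66\lambda)$.

*Step 4: global optimality.* Let $(X,P)$ be feasible in (2.2). Put $D=\operatorname{diag}(\hat P-P)$ and $W=\hat A+D-X$. The residual of $(X,P)$ is then $R+W$.

Apply Lemma 2 to $\hat A$ with parameters $0.9\gamma$ and $0.66\lambda$. By (A.9),
$$\operatorname{tr}(RDC^2)=-\sum_iR_{ii}P_iC_{ii}^2\ge0 .$$
Since $\|R\|\le r$, inequality (A.3) gives
$$\|R+W\|_F^2-\|R\|_F^2\ge\Big(1-\frac{62\,r}{0.594\gamma\lambda}\Big)\|W\|_F^2\ge\frac12\|W\|_F^2 .$$
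So $(\hat A,\hat P)$ is a global minimizer. Every global minimizer has $W=0$. Then $D=0$ by (A.2), and hence $X=\hat A$. ∎

### A.4. Proof of Theorem 2

We use [4, Theorem 1.1]. It states that for distinct positive definite $\Sigma_1,\Sigma_2$,
$$\frac1{100}\le\frac{TV\big(N_p(0,\Sigma_1),N_p(0,\Sigma_2)\big)}{\min\{1,\|\Sigma_1^{-1/2}\Sigma_2\Sigma_1^{-1/2}-I\|_F\}}\le\frac32 . \tag{A.10}$$

(a) Let $F=(1-\varepsilon)G+\varepsilon H$, so that $TV(F,G)\le\varepsilon$. By (A.10), every $S$ with $TV(F,N_p(0,S))\le\varepsilon$ satisfies
$$\|\Sigma^{-1/2}S\Sigma^{-1/2}-I\|_F\le\delta:=200\varepsilon\le1/3 .$$
This inequality defines a compact set of positive definite matrices. Hence $S=S^{md}(F)$ exists and satisfies it. Theorem 1 applies with $\eta=\delta\psi$.

In Step 1 above we have $\delta\Sigma\preceq B$, so now $\|\Gamma\|_F\le1$. By (A.7), $\|\tilde E\|_F\le1.51\eta$. The pair $(\tilde A,\Psi)$ is feasible, so $\|R\|_F\le\|\tilde E\|_F$. With $D=\operatorname{diag}(\Psi-\hat P)$ it follows that
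$$\|\tilde A+D-\hat A\|_F=\|R-\tilde E\|_F\le3.02\eta .$$
Apply (A.2) to $\tilde A\in\mathcal A(0.9\gamma,0.66\lambda)$, for which $\tau=0.66\lambda\sqrt{0.45\gamma}$. Theorem 1 gives $\|D\|\le0.003\gamma\lambda\le\tau/100$. Therefore
$$\|\hat P-\Psi\|_2\le1.001\,\tau\|T\|_F\le\frac{1.001\cdot6.04\,\eta}{\sqrt{0.9\gamma}}\le\frac{7\eta}{\sqrt\gamma}=\frac{1400\,\varepsilon\psi}{\sqrt\gamma}.$$

(b) We use the standard two-point argument [2,5]. Choose $\nu\ge\lambda$ and $0<s\le\gamma/8$ with $\nu s=\varepsilon\psi/(24\sqrt\gamma)$. We define two models, indexed by $\pm$.

The first factor has loadings $\sqrt\nu\,(1\pm s,\,1\mp s,\,2\sqrt\gamma)$ on the first three variables. Each other factor has loadings $\sqrt\nu\,(1,1,1)$ on its own triple of variables. All remaining loadings are zero. The largest leverage $h$ in the first triple satisfies
$$1-2h=\frac{4\gamma-4s}{2+2s^2+4\gamma}\ge\gamma,$$
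and the other leverages are $1/3$ or $0$. Put
$$\Psi^\pm=\tfrac34\psi\mathbf 1\mp2\nu s\,(1,-1,0,\dots,0)^t .$$
These entries lie in $[\psi/2,\psi]$, so both models belong to $\mathcal G$.

The matrices $\Sigma^+$ and $\Sigma^-$ differ only in the entries $(1,3)$, $(2,3)$ and their transposes. This gives $\|\Sigma^+-\Sigma^-\|_F=8\nu s\sqrt\gamma=\varepsilon\psi/3$. Since $\Sigma^\pm\succeq(\psi/2)I$, the total variation distance is at most $\varepsilon$ by (A.10).

If $f_\pm$ are the two densities, then $(1-\varepsilon)\max\{f_+,f_-\}$ has integral at most $1$. Hence one distribution lies in both contamination neighborhoods. At that distribution, $P^*$ is at distance at least
$$\tfrac12\|\Psi^+-\Psi^-\|_\infty=2\nu s=\frac{\varepsilon\psi}{12\sqrt\gamma}$$
from one of $\Psi^\pm$. ∎

### A.5. Proof of Theorem 3

*The model.* Choose $0<a<(1-\gamma)/2$ and an integer $q$ with $a+1/q\le(1-\gamma)/2$. Put $\rho=a/(1-a)$. We will take $a$ close to $(1-\gamma)/2$, so that $\rho$ is close to $(1-\gamma)/(1+\gamma)$.

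The variables are the nodes of a complete $q$-ary tree, with the leaves at level $0$ and the root at level $m$. Let $\mathcal L_n$ be the space of vectors supported on level $n$. Define an isometry $J:\mathcal L_n\to\mathcal L_{n-1}$ by giving each child the value of its parent divided by $\sqrt q$. Put $\mathcal V_m=\mathcal L_m$, and let $\mathcal V_{n-1}$ be the orthogonal complement of $J\mathcal V_n$ in $\mathcal L_{n-1}$. This gives an orthogonal decomposition
$$\mathbb R^p=\mathcal V_0\oplus\mathcal B_1\oplus\dots\oplus\mathcal B_m,\qquad\mathcal B_n=\mathcal V_n\oplus J\mathcal V_n\cong\mathbb R^2\otimes\mathcal V_n .$$
We specify a matrix by its $2\times2$ block on each $\mathcal B_n$, and take it to be zero on $\mathcal V_0$.

Let $A_0$ have blocks $\lambda_nvv^t$, where $v=(\sqrt a,\sqrt{1-a})^t$. Here $\lambda_n=\lambda$ for odd $n$ and $\lambda_n=2\lambda$ for even $n$. Let $k$ be its rank. For $n<m$, the projection of a level-$n$ coordinate vector on $J\mathcal V_{n+1}\subset J\mathcal L_{n+1}$ has squared length at most $1/q$. The rest of that vector lies in $\mathcal V_n$, as does the whole vector when $n=m$. Hence all leverages are at most $a+1/q$, and $A_0\in\mathcal A(\gamma,\lambda)$. We take $\Psi=\psi\mathbf 1$.

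*Exact fits.* Let $E$ have blocks $\operatorname{diag}(e_n,e_n')$, and put $S=\Sigma+E$. Let $D$ be the diagonal matrix equal to $d_n$ on level $n$, with $d_0=0$. Then $X=A_0+E+D$ has blocks
$$\lambda_nvv^t+\operatorname{diag}(d_n+e_n,\ d_{n-1}+e_n').$$
Put $\ell_n=(1-a)\lambda_n$ and $y_n=d_{n-1}+e_n'$. The $n$th block is positive semidefinite of rank one if
$$y_n>-\ell_n,\qquad d_n=-\frac{\rho y_n}{1+y_n/\ell_n}-e_n . \tag{A.11}$$
Suppose that (A.11) holds for all $n$ and that $\psi\ge\max_nd_n$. Then $(X,\Psi-\operatorname{dg}(D))$ fits $S$ exactly, so it is a PFA solution.

This solution is unique. To see this, let $\Omega$ be diagonal and equal to $\xi^n$ on level $n$, with $\xi>0$. The lower right entry of each block of $X$ is positive. So as $\xi\downarrow0$, the range of each block of $\Omega X\Omega$ tends to the span of $(0,1)^t$. The leverages of $\Omega X\Omega$ are therefore at most $1/q+o(1)$, which is below $1/2$ for small $\xi$. The common part of any other exact fit is $X+D'$ with $D'$ diagonal. Lemma 2, applied to $\Omega X\Omega$ with $W=0$, gives $\Omega D'\Omega=0$.

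(a) Take $\psi=1$ and $e_n=e_n'=(-1)^n\eta$. For fixed $m$ and small $\eta$, (A.11) gives $d_n=-\rho d_{n-1}-(1+\rho)e_n+O(\eta^2)$. Hence
$$|d_m|=(1+\rho)(1+\rho+\dots+\rho^{m-1})\,\eta+O(\eta^2).$$
As $m\to\infty$ the coefficient tends to $1/(1-2a)$. This exceeds $c/\gamma$ when $a$ is close to $(1-\gamma)/2$.

For (b) and (c), take all $e_n'=0$, take $e_n=0$ for odd $n$, and let $0\le e_n\le\eta$ for even $n$. Write $s_j=-d_{2j}$ and $\ell=(1-a)\lambda$. As long as $0\le s_j<\ell$, (A.11) gives
$$d_{2j+1}=\frac{\rho s_j}{1-s_j/\ell}\ge0,\qquad s_{j+1}=\varphi(s_j)+e_{2j+2}, \tag{A.12}$$
where
$$\varphi(s)=\frac{\rho^2s}{1-(1-\rho/2)s/\ell}\ge\rho^2s+\frac{\rho^2s^2}{2\lambda}. \tag{A.13}$$

(b) Take $\psi=1$ and $e_n=\eta$ for even $n$. Then $s_j=\alpha_j\eta+\beta_j\eta^2+O(\eta^3)$, with $\alpha_0=\beta_0=0$ and
$$\alpha_{j+1}=\rho^2\alpha_j+1,\qquad\beta_{j+1}\ge\rho^2\beta_j+\frac{\rho^2\alpha_j^2}{2\lambda}.$$
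Thus $\liminf_j\beta_j\ge\rho^2/\big(2\lambda(1-\rho^2)^3\big)$. As $a\uparrow(1-\gamma)/2$, this lower bound tends to
$$\frac{(1-\gamma)^2(1+\gamma)^4}{128\gamma^3\lambda}\ge\frac1{128\gamma^3\lambda},$$
where we used $\gamma\le1/2$. Fix $a$ and $m=2j$ so that $\beta_j>1/(130\gamma^3\lambda)$.

For small $\eta$, the vector $P^\circ-\Psi$ is linear in $\eta$ by (2.3), and $\hat P-P^\circ=O(\eta^2)$ by Theorem 1. So the root coordinate of $\hat P-P^\circ$ equals $\beta_j\eta^2+O(\eta^3)$. This proves (b).

(c) Let $\eta=15\gamma^2\lambda$. Minimizing the quadratic in (A.13) gives
$$\varphi(s)-s\ge-\frac{\lambda(1-\rho^2)^2}{2\rho^2}.$$
As $a\uparrow(1-\gamma)/2$, the right side tends to $-8\gamma^2\lambda/(1-\gamma^2)^2\ge-14.3\gamma^2\lambda$. We can therefore fix $a$ so that
$$\varphi(s)+\eta\ge s+\gamma^2\lambda/2\qquad\text{for }0\le s<\ell .$$

Call a value of $s_j$ attainable if some choice of $e_2,\dots,e_{2j}\in[0,\eta]$ produces it, with all earlier terms in $[0,\ell)$. The function $\varphi$ is continuous and $\varphi(0)=0$. So if every point of $[0,s]$ is attainable for $s_j$, where $s<\ell$, then every point of $[0,\varphi(s)+\eta]$ is attainable for $s_{j+1}$. Hence every point of $[0,\ell)$ is attainable for some $j$.

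Choose $s_j$ so close to $\ell$ that (A.12) gives $d_{2j+1}>\max\{\psi_*,\eta\}$. Set $m=2j+1$ and $\psi=\max_nd_n$. Then $\psi>\psi_*$, and $S\succeq(\psi-\eta)I$ is positive definite. The unique PFA solution has specific variances $\psi-d_n$, which vanish on the level where $d_n$ is largest. ∎

## References

[1] T.W. Anderson, H. Rubin, Statistical inference in factor analysis, in: Proc. Third Berkeley Symp. Math. Statist. Probab., Vol. 5, 1956, pp. 111–150.

[2] M. Chen, C. Gao, Z. Ren, Robust covariance and scatter matrix estimation under Huber's contamination model, Ann. Statist. 46 (2018) 1932–1960.

[3] C. Croux, G. Haesbroeck, Influence function and efficiency of the minimum covariance determinant scatter matrix estimator, J. Multivariate Anal. 71 (1999) 161–190.

[4] L. Devroye, A. Mehrabian, T. Reddad, The total variation distance between high-dimensional Gaussians, arXiv:1810.08693.

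[5] D.L. Donoho, R.C. Liu, The "automatic" robustness of minimum distance functionals, Ann. Statist. 16 (1988) 552–586.

[6] W. Ha, H. Liu, R.F. Barber, An equivalence between critical points for rank constraints versus low-rank factorizations, arXiv:1812.00404.

[7] C. Li, A. Shkolnik, On minimum trace factor analysis: an old song sung to a new tune, arXiv:2402.02459.

[8] C. Olsson, M. Carlsson, E. Bylow, A non-convex relaxation for fixed-rank approximation, arXiv:1706.05855.

[9] G. Pison, P.J. Rousseeuw, P. Filzmoser, C. Croux, Robust factor analysis, J. Multivariate Anal. 84 (2003) 145–172.

[10] J. Saunderson, V. Chandrasekaran, P.A. Parrilo, A.S. Willsky, Diagonal and low-rank matrix decompositions, correlation matrices, and ellipsoid fitting, SIAM J. Matrix Anal. Appl. 33 (2012) 1395–1416.

[11] A. Shapiro, Identifiability of factor analysis: some results and open problems, Linear Algebra Appl. 70 (1985) 1–7.

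[12] A. Shapiro, Asymptotic distribution of test statistics in the analysis of moment structures under inequality constraints, Biometrika 72 (1985) 133–144.

[13] Y. Tanaka, Y. Odaka, Influential observations in principal factor analysis, Psychometrika 54 (1989) 475–485.

[14] A.R. Zhang, T.T. Cai, Y. Wu, Heteroskedastic PCA: algorithm, optimality, and applications, Ann. Statist. 50 (2022) 53–80.

[15] Z.S. Zhong, S. Ling, High-order perturbation and inference for low-rank models: a unified and deterministic framework, arXiv:2612.36419.

[16] Y. Zhou, Y. Chen, Deflated HeteroPCA: overcoming the curse of ill-conditioning in heteroskedastic PCA, arXiv:2303.06198.
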